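# Rounding Fractional EJR+ Committees with a Tight Doubly Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments suggest that the proportional committees of an approval election are very diverse, yet basic exact questions about them are NP-hard. We show that for the axiom EJR+ this space is governed by a fractional relaxation, up to a small loss in proportionality. Consider $n$ voters, $m$ candidates and $k$ seats, and fix $\varepsilon>0$. Every rational fractional committee satisfying EJR+ is the exact mean of an efficiently samplable lottery whose committees all meet the EJR+ demand for $\ell$ representatives of groups of size $((1+\varepsilon)\ell+O(\log\log m))\,n/k$. The term $\log\log m$ is optimal in the worst case. We derive (i) a criterion, tight up to a factor $O(\log\log(m/k))$ in the quota, for partitioning the candidates into proportional committees, and (ii) a randomized algorithm that nearly matches the cost of the cheapest EJR+ committee while relaxing the quota by a factor $O(\log\log m)$. This relaxation is optimal unless NP has randomized quasi-polynomial-time algorithms. For the weaker axiom JR, the analogous task remains NP-hard with a relaxation of $k/3$.

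## 1 Introduction

Most work on proportional multiwinner voting asks for one proportional committee. Boehmer, Glessen, and Peters (2025) instead examined the set of all of them, for the axioms JR and EJR+. They measured how large this set is, how far apart its members lie, and how often each candidate occurs in it.

Their results point in two directions. On real elections with $k=\lfloor m/2\rfloor$, the set is rich: $189$ of the $269$ instances they solved have two disjoint EJR+ committees. In the two instances with the largest unavoidable overlap, the overlap equals the number of candidates found in every sampled EJR+ committee. In the worst case, however, the set is opaque. It is NP-hard even to decide whether two proportional committees differ in two seats.

This suggests a *first question*: with which frequencies can the candidates appear in a collection of proportional committees? Disjointness, exclusion and prevalence of candidates are all statements about such frequencies. Boehmer et al. close by proposing to optimize objectives directly over the proportional committees, which leads to a *second question*: can this be done efficiently?

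We answer both for a relaxation of EJR+. The key is that every candidate is both a possible representative and a possible witness of a violation. Under EJR+, an unselected candidate has fewer than $\ell n/k$ supporters with fewer than $\ell$ representatives. This acts as a degree bound that scales with the voters' utilities, and it makes rounding a local problem.

### 1.1 Our Contributions

Our main result (Theorem 3.1) rounds any rational fractional committee that satisfies EJR+, with no restriction on the ballots. It preserves every selection probability and the committee size exactly. For fixed $\varepsilon>0$, every outcome serves groups of $(1+\varepsilon)\ell+O(\log\log m)$ quotas as EJR+ serves groups of $\ell$ quotas, where a quota is $n/k$ voters. The additive term is constant if ballots have bounded length, or if all selection probabilities are bounded away from zero. Theorem 3.2 gives a matching lower bound.

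We draw three consequences.

1. **Prevalence.** We give a polytope with an efficient separation oracle that contains all EJR+ committees. For fixed $\gamma>0$, each of its rational points is within a factor $1\pm O(\gamma)$ of the mean of a lottery over committees satisfying EJR+ with the quota multiplied by $O(\log\log m)$ (Theorem 3.4).
2. **Optimization.** With the same relaxation, and for nonnegative costs, we find a committee costing at most $1+O(\gamma)$ times as much as the cheapest EJR+ committee. The relaxation is optimal under a standard complexity assumption. Unless NP has randomized polynomial-time algorithms, nothing comparable holds for JR (Theorem 3.5).
3. **Disjoint committees.** If $m=rk$ with $r\ge2$, the ballot lengths of each candidate's supporters determine, up to a factor $O(\log\log r)$ in the quota, whether the candidates split into $r$ EJR+ committees (Theorem 3.6). Moreover, every election with $2k\le m\le 3k$ has two committees that satisfy EJR+ up to a constant factor and share only candidates contained in all EJR+ committees (Theorem 3.8).

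The constants in our bounds are large, and we do not optimize them. All proofs are in the appendix.

### 1.2 Related Work

The study of the set of proportional committees goes back to Bredereck et al. (2019). Elkind et al. (2024) show that maximizing welfare subject to JR is hard to approximate.

The closest rounding result is due to Avramidis, de Berg, and Schmidt-Kraepelin (2026). They introduce a fractional version of EJR+ and round it without loss, provided that the ballots are antichain single-peaked and the fractional committee respects dominance between candidates. For unrestricted ballots, Aziz et al. (2023) and Suzuki and Vollen (2024) construct lotteries over proportional committees, but their rules choose the marginals themselves. Jiang, Munagala, and Wang (2020) round lotteries to approximately core-stable committees without preserving marginals. Becker, Greger, and Peters (2026) prove that an exactly core-stable committee always exists. Our problem differs in that the marginals are prescribed. Here a direct use of Chernoff bounds gives an additive loss of order $\log k$.

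We borrow repeated halving with the local lemma from the work of Bollobás et al. (2013) on decomposing set covers. Their bound depends on the size of the sets, which here would be a number of voters. We also use the partial resampling method of Harris and Srinivasan (2019), which extends that of Moser and Tardos (2010). Our new step is a pair of constraint families that removes the dependence on the number of voters and makes the dependence on the number of witnesses doubly logarithmic.

## 2 Preliminaries

**Model and Notation.** An election $(N,C,A,k)$ has $n$ voters $N$, $m$ candidates $C$, ballots $A_i\subseteq C$, and a committee size $k\le m$. The *supporters* of $c$ are $N_c=\{i: c\in A_i\}$, and the *quota* is $q=n/k$. For $x\in\mathbb R^C$, let $u_i(x)=\sum_{c\in A_i}x_c$.

A *fractional committee* is a rational vector $x\in[0,1]^C$ with $\sum_c x_c=k$. We identify sets of candidates with their indicator vectors, so committees are the integral fractional committees. We write $\log$ for the binary logarithm, and read $\log\log z$ as $\log\log\max\{z,16\}$.

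**Proportionality Axioms.** We use one definition for fractional and integral committees.

**Definition 2.1.** Let $a>0$ and $b\ge0$. A fractional committee $x$ satisfies *$(a,b)$-EJR+* if, for every candidate $c$ with $x_c<1$ and every integer $\ell\ge1$,
$$|\{i\in N_c: u_i(x)<\ell\}|<(a\ell+b)\,q .$$

We call the case $(1,0)$ simply EJR+. For committees it is the axiom of Brill and Peters (2023), and its restriction to $\ell=1$ is JR (Aziz et al., 2017).

A committee $W$ is *$d$-deficient* if some $c\notin W$ has at least $dq$ supporters $i$ with $u_i(W)=0$. Such a committee violates $(a,b)$-EJR+ whenever $a+b\le d$.

**Example 2.1.** Let $k=2$, let half of the voters approve $\{c_1,c_2\}$, and let the others approve $\{c_3,c_4\}$. The vector with all entries $1/2$ satisfies EJR+. It is the mean of $\{c_1,c_2\}$ and $\{c_3,c_4\}$, which both violate JR. It is also the mean of $\{c_1,c_3\}$ and $\{c_2,c_4\}$, which both satisfy EJR+.

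**Dilution.** The *dilution* of $x$ is the least integer $t\ge16$ such that $|A_i|\le t\,u_i(x)$ for all voters with $u_i(x)\ge1$. Unless it equals $16$, it is at most the length of the longest ballot, and hence at most $m$. If all $x_c\ge 1/r$ for an integer $r$, it is at most $\max\{16,r\}$.

## 3 Algorithmic Analysis

### 3.1 Rounding Fractional Committees

We begin with the problem on which the others rest.

> **EJR+-Rounding**
> **Input:** An election, a fractional committee $x$, and an integer $r\ge1$.
> **Task:** Find $r$ proportional committees such that each candidate $c$ lies in about $rx_c$ of them.

**Theorem 3.1.** *Let $a>0$ and $\varepsilon\in(0,\frac12]$ be rational. Let $x$ be a fractional committee of dilution $t$ that satisfies $(a,0)$-EJR+. There are an integer*
$$\alpha=O\big(\varepsilon^{-2}\log(\varepsilon^{-1}\log t)\big)$$
*and a randomized algorithm, with expected running time polynomial in $r$ and the input size, whose output $W_1,\dots,W_r$ is always a list of committees with the following properties.*

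1. *Each candidate $c$ lies in $\lfloor rx_c\rfloor$ or $\lceil rx_c\rceil$ of them. The expected number is $rx_c$.*
2. *For each $j$ and each $c$ with $x_c<1$, at most $\varepsilon aq$ voters $i\in N_c$ have both $u_i(x)\ge\alpha$ and $|u_i(W_j)-u_i(x)|>\varepsilon u_i(x)$.*
3. *Each $W_j$ satisfies $((1+2\varepsilon)a,\ (\alpha+1)a)$-EJR+.*

For $r=1$, this is a lottery with marginals exactly $x$.

The algorithm scales $x$ to an integer vector and halves it repeatedly. In each step, the candidates to be rounded are grouped into small bundles. A voter is *disturbed* if her utility is split too unevenly. One family of constraints makes disturbed voters very rare at each bundle. This protects all witnesses whose supporters are concentrated on few bundles, however many such witnesses there are. The remaining supporters of a witness are nearly independent, so a second family can test them in tuples of length $\log t$. It then suffices that each voter is disturbed with probability about $1/\log t$, which is why utilities of order $\log\log t$ are enough.

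This loss is unavoidable, even for uniform marginals.

**Theorem 3.2.** *For every integer $d\ge1$, there is an election with $m=rk$, $\log\log r=8d+2$ and $\log\log m\le8d+3$ such that the vector with all entries $1/r$ satisfies EJR+, but every lottery over committees with this mean has a $d$-deficient committee in its support.*

### 3.2 Prevalence and Optimization

Boehmer et al. define the EJR+-prevalence of a candidate as her probability of lying in a uniformly random EJR+ committee. If we allow arbitrary lotteries over EJR+ committees, the possible prevalence vectors form the convex hull of these committees. We approximate this hull by the polytope $P$ of all $x\in[0,1]^C$ with $\sum_cx_c=k$ and
$$\sum_{i\in S}u_i(x)\ \ge\ (1-x_c)\,\frac{|S|}{2}\Big(\frac{|S|}{q}-1\Big)\qquad\text{for all }c\in C,\ S\subseteq N_c. \tag{1}$$
These inequalities adapt the average satisfaction bound of Sánchez-Fernández et al. (2017).

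**Lemma 3.3.** *The polytope $P$ contains all EJR+ committees and has a polynomial-time separation oracle. If $x\in P$, $\gamma,\theta>0$ and $x_c\le1-\gamma$, then fewer than $(2\theta/\gamma+1)q$ supporters of $c$ have $u_i(x)<\theta$.*

This lets us approach the following problem.

> **Min-Cost-X**
> **Input:** An election and a nonnegative rational cost for each candidate.
> **Task:** Find a committee of minimum total cost that satisfies axiom X.

Costs can express that some candidates should be avoided, or that few members of a sitting committee should be replaced.

**Theorem 3.4.** *Let $\gamma\in(0,\frac12]$ be rational. The following can be done in expected time polynomial in $1/\gamma$ and the input size. In both cases, the output always satisfies $(10/\gamma,\ O(\log\log m)/\gamma)$-EJR+.*

1. *Given a rational $x\in P$, sample a committee $W$ with $(1-\gamma)x_c\le\Pr[c\in W]\le x_c/(1-\gamma)$ for all $c$.*
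2. *Given nonnegative costs, find a committee costing at most $1+4\gamma$ times as much as the cheapest EJR+ committee.*

In particular, if some EJR+ committee avoids a given set of candidates, we find an approximately proportional one that does. Already this special case needs the doubly logarithmic loss. For JR, it needs a linear loss.

**Theorem 3.5.** *Consider elections with costs in $\{0,1\}$, and the task of distinguishing "some committee of cost $0$ satisfies X" from "every committee of cost $0$ is $d$-deficient".*

1. *For X = EJR+, the task is NP-hard for every constant $d$.*
2. *For X = EJR+, there is $\eta>0$ such that the task with $d=\eta\log\log m$ has no randomized polynomial-time algorithm, unless NP has randomized quasi-polynomial-time algorithms.*
3. *For X = JR, the task is NP-hard for $d=k/3$.*

### 3.3 Disjoint Proportional Committees

We now turn to the observation that candidates can often be divided into representative halves.

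**Theorem 3.6.** *Let $r\ge2$ be an integer, let $a>0$ be rational, and fix $\varepsilon\in(0,\frac12]$.*

1. *Suppose that $m=rk$ and that*
$$|\{i\in N_c:|A_i|<r\ell\}|<a\ell q\qquad\text{for all }c\in C\text{ and all integers }\ell\ge1. \tag{2}$$
*Then $C$ can be partitioned, in expected polynomial time, into $r$ committees satisfying $((1+2\varepsilon)a,\ O(a\log\log r))$-EJR+.*
2. *Conversely, if $C$ can be partitioned into $r$ committees satisfying $(a,0)$-EJR+, then (2) holds with $5a$ in place of $a$.*
3. *For any $m$, if $r$ pairwise disjoint EJR+ committees exist, then $r$ pairwise disjoint $(10,O(\log\log m))$-EJR+ committees can be found in expected polynomial time.*

For constant $r$, the loss in part 1 does not depend on $n$, $m$ or $k$. Its growth with $r$ is optimal by Theorem 3.2.

Condition (2) follows from a bound on one number per candidate, the satisfaction approval score $\operatorname{sav}(c)=\sum_{i\in N_c}1/|A_i|$ of Brams and Kilgour (2014). If no ballot is empty, these scores have mean $n/m$. When no score is far above this value, we also obtain approximate core stability.

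**Corollary 3.7.** *Let $m=rk$ with $r\ge2$, fix $\varepsilon\in(0,\frac12]$, and suppose that $\operatorname{sav}(c)\le an/m$ for all $c$. Then (2) holds, and each part $W$ of the partition in Theorem 3.6 has the following property. For every nonempty $T\subseteq C$ and every set $S$ of at least $(1+\varepsilon)a|T|q$ voters, some $i\in S$ has*
$$u_i(T)\le\max\{(1+2\varepsilon)u_i(W),\ O(\log\log r)\}.$$

In the regime $k=\lfloor m/2\rfloor$ of the experiments of Boehmer et al., no assumption on the ballots is needed.

**Theorem 3.8.** *There is an absolute constant $a^*$ such that every election with $2k\le m\le3k$ has two $(a^*,0)$-EJR+ committees whose common members belong to every EJR+ committee. They can be found in expected polynomial time.*

## 4 Conclusion

Up to a doubly logarithmic relaxation of the quota, linear programming describes how often candidates can appear in EJR+ committees, and it lets us optimize over these committees. In this approximate sense EJR+ is easier to work with than the weaker axiom JR.

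Our results do not estimate the number of proportional committees. Their constants are also too large to predict the outcome of an experiment on a real election. A natural next step is to find the best constant in Theorem 3.8. Another is to decide whether the multiplicative term $10/\gamma$ in Theorem 3.4 can be brought close to $1$, as it is in Theorem 3.1.

## A Missing Proofs

### A.1 Two Probabilistic Tools

**Dependent rounding.** Let $p$ be a rational vector with entries in $[0,1]$ and an integer sum. Srinivasan (2001) gives an efficient way to sample a $0/1$ vector $X$ with mean $p$ and the same sum as $p$, such that
$$\Pr[X_c=\beta\text{ for all }c\in S]\le\prod_{c\in S}\Pr[X_c=\beta]$$
for every index set $S$ and $\beta\in\{0,1\}$. These inequalities persist when independent vectors of this kind are concatenated. They imply Hoeffding's bound for nonempty $S$ (Panconesi and Srinivasan, 1997):
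$$\Pr\Big[\Big|\sum_{c\in S}(X_c-p_c)\Big|>z\Big]\le2e^{-2z^2/|S|}. \tag{3}$$

**Partial resampling.** Consider finitely many independent random variables. A *constraint* $K$ is a finite family of *tests* together with a threshold $T_K>0$. A test $E$ is an event determined by a set $\operatorname{var}(E)$ of variables. Tests are distinct objects even if they coincide as events.

A constraint is *overloaded* if at least $T_K$ of its tests hold. A *step* takes any overloaded constraint, selects one of its true tests uniformly at random, and redraws the variables of that test.

The next lemma is a version of the theorem of Harris and Srinivasan (2019). We include its proof, which follows their argument and that of Moser and Tardos (2010).

**Lemma A.1.** *Let $\lambda>1$, and put $\mu(E)=2\lambda^{|\operatorname{var}(E)|}\Pr[E]/T_K$ for $E\in K$. Suppose that $\mu$ sums to at most $1$ over the tests of each constraint, and to at most $\lambda-1$ over the tests using each variable. Then, starting from an independent sample, the expected number of steps is at most the number of constraints.*

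*Proof.* Call two tests adjacent if they share a variable or belong to the same constraint. Draw an infinite list of independent values for each variable, and let the process read them in order.

We associate a tree with each step. Its root is labelled by the test selected in that step. We then go through the earlier steps in reverse order. Whenever the selected test is adjacent to a label in the tree, we attach it as a child of a deepest node with an adjacent label.

If a step is in the tree, then so is every earlier step with an adjacent test, at a greater depth. Hence siblings have non-adjacent labels. Different steps have different trees: if their root labels agree, the later tree contains that label more often.

Fix a tree that can occur. Its occurrence requires two things.

First, the test at each node must hold on specific list entries. For each of its variables, the position of the entry is one plus the number of deeper nodes using that variable. Different nodes use different entries, so this has probability $\prod\Pr[E]$, where the product is over the nodes.

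Second, for each constraint $K$, the first steps that take $K$ must select the tree's labels from $K$ in order of decreasing depth. Given the lists and the past, each such selection has probability at most $1/T_K$. So the tree occurs with probability at most its *weight* $\prod\Pr[E]/T_K$.

We claim that the trees with root label $E$, in which the children of each node are adjacent to it and pairwise non-adjacent, have total weight at most $\mu(E)$. We use induction on a bound on the height. The tests adjacent to $E$ are covered by $|\operatorname{var}(E)|+1$ families of pairwise adjacent tests, one for each variable and one for the constraint $K$ of $E$. Each family $\mathcal F$ contains at most one child of the root. The total weight is therefore at most
$$\frac{\Pr[E]}{T_K}\prod_{\mathcal F}\Big(1+\sum_{E'\in\mathcal F}\mu(E')\Big)\le\frac{\Pr[E]}{T_K}\cdot2\lambda^{|\operatorname{var}(E)|}=\mu(E).$$
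Thus the expected number of steps is at most $\sum_E\mu(E)$, which is at most the number of constraints. ∎

### A.2 Missing Proofs for EJR+-Rounding

Fix $x,a,\varepsilon,t$ as in Theorem 3.1, and write $u_i=u_i(x)$. For a sufficiently large absolute integer constant $C_0$, let
$$h=\lceil\log t\rceil,\qquad\Lambda=\lceil\log(h/\varepsilon)\rceil,\qquad\alpha=C_0\lceil\varepsilon^{-2}\rceil\Lambda .$$
The *weight* of a set $S$ of voters is $w(S)=|S|/(aq)$.

A *stack of height $R$* is a vector $y\in\{0,\dots,R\}^C$ with $\sum_cy_c=kR$ and with $y_c=R$ whenever $x_c=1$. Voter $i$ is *active* for this stack if $u_i\ge\alpha$ and $u_i(y)\le2Ru_i$.

**Lemma A.2.** *Let $y$ be a stack of height $R=R'+R''$, where $R',R''\ge R/3$ are positive integers. In expected time polynomial in $\log R$ and the input size, we can write $y=y'+y''$ with stacks of heights $R'$ and $R''$ such that the following hold.*

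1. *For all $c$, we have $|y'_c-R'y_c/R|<1$.*
2. *Call voter $i$ disturbed if $|u_i(y')-R'u_i(y)/R|>\varepsilon u_iR^{3/4}/30$. For each $c$ with $x_c<1$, the disturbed active voters in $N_c$ have weight at most $1/(\alpha R)$.*

*Proof.* **Bundles.** Let $p_c$ be the fractional part of $R'y_c/R$, and let $F=\{c:p_c>0\}$. Every $c\in F$ has $0<y_c<R$, and hence $x_c<1$. The numbers $p_c$ are multiples of $1/R$, and their sum is an integer.

We partition $F$ into *bundles* of at most $R$ candidates, each with an integer $p$-sum. While at least $R$ candidates remain, list $R$ of them. Two of the $R+1$ prefix sums have the same fractional part, and the candidates between them form a bundle. Any candidates left at the end form one more bundle.

Apply dependent rounding to each bundle independently, and put $X_c=0$ outside $F$. Let $y'_c=\lfloor R'y_c/R\rfloor+X_c$ and $y''=y-y'$. Every outcome gives two stacks that satisfy part 1. The outcomes of the bundles will be the variables in Lemma A.1.

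**Classes of voters.** Let $S_i$ be the set of bundles that meet $A_i$. These bundles determine whether $i$ is disturbed. Voters with $S_i=\emptyset$ are never disturbed, and we ignore them.

For $v\in\{\alpha,2\alpha,4\alpha,\dots\}$, the active voters with $v\le u_i<2v$ form a *class* $V$, with *scale* $s=4vR\ge8$. Summing over all classes gives
$$\sum\frac1s\le\frac1{2\alpha R}. \tag{4}$$

For a bundle $B$, let $V_B=\{i\in V:B\in S_i\}$. If $x_c<1$, then $w(V\cap N_c)<2v$, because $x$ satisfies $(a,0)$-EJR+. For $i\in V$ we have $|A_i\cap F|\le u_i(y)\le2Ru_i$ and $|A_i|\le tu_i$. So for all such $c$ and $i$, and all bundles $B$,
$$w(V\cap N_c)\le s,\qquad w(V_B)\le s,\qquad|S_i|\le s,\qquad|A_i|\le st. \tag{5}$$

Put $\lambda=1+1/(\alpha R)$ and $\pi=1/(hs^9)$. By (3) and (5), each $i\in V$ satisfies
$$\lambda^{|S_i|}\Pr[i\text{ is disturbed}]\le2\exp\Big(\frac{4v}{\alpha}-\frac{\varepsilon^2v\sqrt R}{900}\Big)\le\pi. \tag{6}$$
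To check the last inequality, let $\rho=(v/\alpha)\sqrt R\ge1$. Then $\varepsilon^2v\sqrt R\ge C_0\Lambda\rho$. On the other hand, $s\le4\alpha\rho^2$ and $\ln\alpha\le\ln(2C_0)+3\Lambda$. Hence $4v/\alpha+\ln(2hs^9)=O(\Lambda\rho\ln C_0)$, and (6) holds once $C_0$ is large.

We introduce two families of constraints for each class $V$.

**Bundle constraints.** The constraint of bundle $B$ has one test "$i$ is disturbed" for each $i\in V_B$, with variable set $S_i$. Its threshold is $aq/(2hs^5)$.

By (6), each test has $\mu\le4hs^5\pi/(aq)$. By (5), the sum of $\mu$ over one constraint is at most $4hs^6\pi\le1$. Each voter appears in at most $s$ bundle constraints. So the sum of $\mu$ over all tests of this family that use a given bundle is at most
$$4hs^7\pi=4/s^2 .$$

**Candidate constraints.** Let $x_c<1$. Call a bundle $B$ *heavy for $c$* if $w(V_B\cap N_c)>1/(2hs^2)$. By (5), $\sum_Bw(V_B\cap N_c)\le s^2$, so at most $2hs^4$ bundles are heavy for $c$. Call $i\in V\cap N_c$ *light for $c$* if no bundle in $S_i$ is heavy for $c$.

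The constraint of $c$ has one test for each ordered $h$-tuple of light voters whose sets $S_i$ are pairwise disjoint. The test holds if all $h$ voters are disturbed, and its variable set is the union of their sets $S_i$. The threshold is $(aq/(2s))^h$.

By independence and (6), each test has $\mu\le2(2s\pi/(aq))^h$. So the sum of $\mu$ over one constraint is at most $2(2s^2\pi)^h\le1$.

A test that uses a given bundle $B$ is specified by a position in the tuple, a voter $i\in V_B$, a candidate $c\in A_i$, and $h-1$ further voters of $V\cap N_c$. By (5), the sum of $\mu$ over these tests is at most
$$2hst\,(2s^2\pi)^h\le2hst\cdot2^{1-h}\cdot2s^2\pi\le8hs^3\pi\le4/s^2 .$$
Here we used $2s^2\pi\le1/2$ and $2^h\ge t$.

Each class thus contributes at most $8/s^2\le1/s$ to the sum at any bundle. By (4), the total is at most $\lambda-1$, so Lemma A.1 applies.

**The algorithm.** Starting from an independent sample, we perform a step whenever one of the following holds for some class.

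- (a) For some bundle $B$, the disturbed voters in $V_B$ have weight at least $1/(2hs^5)$.
- (b) For some $c$ with $x_c<1$, the disturbed voters that are light for $c$ have weight $f\ge1/s$.

In case (a), the constraint of $B$ is overloaded, and we take it.

In case (b), we take the constraint of $c$, which is overloaded for the following reason. The voters of $V\cap N_c$ who share a bundle with a given light voter, herself included, have weight at most $s/(2hs^2)=1/(2hs)$. Now choose disturbed light voters one at a time, keeping their bundles disjoint. At each of the $h$ choices, weight at least $f-1/(2s)\ge f/2$ is available. So at least $(faq/2)^h\ge(aq/(2s))^h$ tests hold.

These true tests make up at least a $2^{-h}\ge1/(2t)$ fraction of all $h$-tuples of disturbed light voters. Rejection sampling therefore selects a uniform one in expected polynomial time, without listing the tests. There are at most $2m$ constraints for each nonempty class. By Lemma A.1, the algorithm stops in expected polynomial time.

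When it stops, consider $c$ with $x_c<1$. Each disturbed voter of $V\cap N_c$ is light for $c$ or lies in $V_B$ for a bundle $B$ that is heavy for $c$. Their total weight is therefore at most
$$\frac1s+\frac{2hs^4}{2hs^5}=\frac2s .$$
Summing over the classes with (4) proves part 2. ∎

*Proof of Theorem 3.1.* Let $\Delta$ be a common denominator of the entries of $x$. Start with the stack $r\Delta x$, which has height $r\Delta$. We apply Lemma A.2 in two phases.

- While the height is $rD$ with $D\ge2$, split the stack into heights $r\lfloor D/2\rfloor$ and $r\lceil D/2\rceil$. Keep one part, chosen with probability proportional to its height.
- Once the height is $r$, split recursively from height $R$ into heights $\lfloor R/2\rfloor$ and $\lceil R/2\rceil$, keeping both parts.

After $O(r+\log\Delta)$ splits, we have $r$ stacks of height one. These are the committees $W_1,\dots,W_r$.

*Part 1.* In the first phase, the normalized stack $y/R$ keeps its expectation $x$, however the splits turn out. At height $rD$ we have $\lfloor rx_c\rfloor D\le y_c\le\lceil rx_c\rceil D$. This holds initially, and it is inherited by both parts because the bounds are integers and Lemma A.2 only rounds up or down. Taking $D=1$ proves part 1.

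*Part 2.* Follow the splits that lead to $W_j$. The last stack split has height at least $2$, and each earlier one is at least $3/2$ times as high as the next. So their heights satisfy
$$\sum R^{-1/4}\le\frac{2^{-1/4}}{1-(2/3)^{1/4}}<10,\qquad\sum R^{-1}\le\frac32 .$$
If $i$ is not disturbed in a split, then $u_i(y)/R$ changes by at most $\varepsilon u_iR^{-1/4}/10$ on passing to either part. A voter who is never disturbed therefore has $|u_i(W_j)-u_i|\le\varepsilon u_i$. For the same reason, a voter with $u_i\ge\alpha$ is still active when she is first disturbed.

By Lemma A.2, the voters counted in part 2 have weight at most $\sum1/(\alpha R)\le3/(2\alpha)\le\varepsilon$.

*Part 3.* Let $c\notin W_j$, so that $x_c<1$. Apart from at most $\varepsilon aq$ voters, every $i\in N_c$ with $u_i(W_j)<\ell$ has
$$u_i<\max\{\alpha,\lceil\ell/(1-\varepsilon)\rceil\}.$$
The right-hand side is an integer, and it is at most $(1+2\varepsilon)\ell+\alpha$. Since $x$ satisfies $(a,0)$-EJR+, fewer than $((1+2\varepsilon)\ell+\alpha+1)aq$ supporters of $c$ have $u_i(W_j)<\ell$. ∎

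*Proof of Theorem 3.2.* We use many copies of the standard integrality gap instance for set cover (Vazirani, 2001, Chapter 13), joined by witnesses of negligible total mass. Let
$$D=4d+1,\qquad G=2^D,\qquad r=2^{G^2},\qquad k=2dG+1 .$$
The voters are the pairs $(g,v)$ with $g\in\{1,\dots,G\}$ and $v\in\mathbb F_2^D\setminus\{0\}$, so $n=G(G-1)$. There are three kinds of candidates.

- For each $g$ and each $z\in\mathbb F_2^D$, there are $2dr/G$ *linear candidates* of group $g$, approved by the voters $(g,v)$ with $\langle z,v\rangle=1$.
- For each set of $G/2$ voters, there is a *set candidate* approved by exactly these voters. There are fewer than $2^n<r$ set candidates.
- Candidates without supporters bring the number of non-linear candidates to exactly $r$.

Then $m=2dGr+r=rk$. The bounds on $\log\log r$ and $\log\log m$ follow from $G^2=2^{8d+2}$ and $k\le r$. The quota $q=G(G-1)/(2dG+1)$ satisfies
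$$dq<G/2<(d+1)q .$$

Under the vector with all entries $1/r$, each voter has utility at least $(G/2)(2d/G)=d$. Each candidate has at most $G/2<(d+1)q$ supporters. So this vector satisfies EJR+.

In a lottery with this mean, the expected number of set candidates is less than one. Hence some committee $W$ in its support contains none. At most $k/D\le G/2$ groups have $D$ or more linear candidates in $W$. In each other group $g$, some nonzero $v$ is orthogonal to all selected vectors $z$, so voter $(g,v)$ approves nobody in $W$. We obtain $G/2>dq$ such voters, and their set candidate shows that $W$ is $d$-deficient. ∎

### A.3 Missing Proofs for Prevalence and Optimization

*Proof of Lemma 3.3.* Let $W$ satisfy EJR+, let $S\subseteq N_c$, and put $\sigma=|S|/q$. If $c\in W$, then (1) is trivial. Otherwise,
$$\sum_{i\in S}u_i(W)=\sum_{\ell\ge1}|\{i\in S:u_i(W)\ge\ell\}|\ge q\sum_{\ell=1}^{\lfloor\sigma\rfloor}(\sigma-\ell)\ge q\,\frac{\sigma(\sigma-1)}2 .$$
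The last inequality holds because its two sides differ by $qf(1-f)/2$, where $f$ is the fractional part of $\sigma$. This proves (1).

For separation, it suffices to check, for each $c$ and $j$, the $j$ supporters of $c$ with the smallest utilities.

Finally, let $S=\{i\in N_c:u_i(x)<\theta\}$ and $\sigma=|S|/q$. There is nothing to prove if $\sigma\le1$. Otherwise (1) gives $\theta>\gamma(\sigma-1)/2$, as required. ∎

*Proof of Theorem 3.4.* *Part 1.* Put $a=5/\gamma$ and $H=\{c:x_c>1-\gamma\}$. Let $\hat x$ equal $1$ on $H$ and $x$ elsewhere, so that $x\le\hat x\le x/(1-\gamma)$. We construct a fractional committee $z$ that satisfies $(a,0)$-EJR+ and $(1-\gamma)x\le z\le\hat x$.

Start with $z=(1-\gamma)x\ge x/2$. Apply Lemma 3.3 with $\theta=2\ell$. Each $c\notin H$ has fewer than $(4\ell/\gamma+1)q\le a\ell q$ supporters with $u_i(z)<\ell$, and this stays true when $z$ increases.

We handle $H$ with a fractional version of the greedy rule of Brill and Peters (2023). In rounds $\ell=k,\dots,1$, as long as some $c\in H$ with $z_c<1$ has at least $a\ell q$ supporters with $u_i(z)<\ell$, we raise $z_c$ to $1$. We charge the increase equally to these supporters. Afterwards all inequalities of Definition 2.1 hold, those with $\ell>k$ being trivial.

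Consider a voter whose last charge occurs in round $\ell$. Her utility was below $\ell$ just before, so the increases for which she is charged sum to less than $\ell+1\le2\ell$. Her share of each is at most $1/(a\ell q)$, so she pays at most $2/(aq)$. The total increase is therefore at most $2k/a\le\gamma k$.

Thus $\sum_cz_c\le k\le\sum_c\hat x_c$. Raise entries of $z$ towards $\hat x$ until their sum is $k$. Then apply Theorem 3.1 to $z$ with $r=1$ and $\varepsilon=1/2$.

*Part 2.* Use the ellipsoid method to find a rational $x\in P$ of minimum cost $\Gamma$. By Lemma 3.3, no EJR+ committee costs less than $\Gamma$. The committee from part 1 has expected cost at most $\Gamma/(1-\gamma)$. By Markov's inequality, with probability at least $\gamma/(1+\gamma)$ it costs at most
$$\frac{1+\gamma}{1-\gamma}\,\Gamma\le(1+4\gamma)\Gamma .$$
We sample until this happens. ∎

*Proof of Theorem 3.5.* *Parts 1 and 2.* We use the reduction of Lund and Yannakakis (1994) with the parallel repetition theorem of Raz (1998), as presented by Williamson and Shmoys (2011, Section 16.4). Given an integer $d\ge2$ and a 3-CNF formula of size $\nu$, it runs in time $\nu^{O(\log d)}2^{O(d)}$. It outputs an integer $\kappa$ and a family of at least $\kappa$ sets covering a universe, with the following properties.

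- If the formula is satisfiable, then $\kappa$ of the sets form a cover.
- If it is not, then every cover has more than $2d\kappa$ sets.
- Every set has at most $M=2^{O(d)}$ elements.

The last property is read off from the construction. Each set consists of one block of size $2^{O(d)}$ for each of the $d^{O(1)}$ edges at a vertex of the label cover instance.

By taking $M$ disjoint copies, we may assume that $\kappa\ge M$. We may also assume that there are at most $\kappa M$ elements, since otherwise the formula is unsatisfiable.

The voters are the elements, padded with empty ballots so that $n=\kappa M$. Let $k=d\kappa$, so that $dq=M$. Each set of the family gives $d$ candidates of cost $0$, approved by its elements. Each $M$-element subset of the universe gives one candidate of cost $1$, approved by that subset.

Suppose the formula is satisfiable. Select all $d$ candidates of each set in a cover of size $\kappa$. Every element then has utility at least $d$, and every candidate has at most $dq$ supporters. So this committee has cost $0$ and satisfies EJR+.

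Suppose it is not. A committee of cost $0$ leaves at least $M$ elements uncovered, as otherwise there would be a cover of size at most $d\kappa+M\le2d\kappa$. The cost-$1$ candidate of $M$ uncovered elements shows that the committee is $d$-deficient.

For constant $d$, the reduction runs in polynomial time, which proves part 1. For $d=\lceil\log\log\nu\rceil$, we have $M=(\log\nu)^{O(1)}$. The running time and $m$ are then at most $2^{(\log\nu)^{O(1)}}$. Hence $\log\log m=O(d)$, which proves part 2.

*Part 3.* Feige (1998, Section 5) shows that, for each $\delta>0$, it is NP-hard to distinguish set systems in which $k$ sets cover the universe from those in which any $k$ sets cover at most a $1-1/e+\delta$ fraction. Choose $\delta$ with $1/e-\delta\ge1/3$.

Let the elements be voters and the sets be candidates of cost $0$. Add one candidate of cost $1$ whom everybody approves. In the first case, a cover is a JR committee of cost $0$. In the second, every committee of cost $0$ leaves at least $n/3=(k/3)q$ supporters of the added candidate with utility zero. ∎

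### A.4 Missing Proofs for Disjoint Committees

*Proof of Theorem 3.6.* *Part 1.* Condition (2) says that the vector $x$ with all entries $1/r$ satisfies $(a,0)$-EJR+. Its dilution is at most $\max\{16,r\}$. Theorem 3.1 returns $r$ committees with the stated guarantee, and each candidate lies in exactly one of them.

*Part 2.* The proof of Lemma 3.3 remains valid with $aq$ in place of $q$ and $(a,0)$-EJR+ in place of EJR+. The vector $x$ is the mean of the $r$ committees, so it satisfies the corresponding inequalities (1). Take $\gamma=1/2$ and $\theta=\ell$. The left-hand side of (2) is then less than $(4\ell+1)aq\le5a\ell q$.

*Part 3.* The mean of $r$ disjoint EJR+ committees is a point of $P$ with all entries at most $1/r$. So the ellipsoid method finds a rational point $x\in P$ with this property. By Lemma 3.3 with $\gamma=1/2$, it satisfies $(5,0)$-EJR+. Apply Theorem 3.1 with $\varepsilon=1/2$. Each candidate lies in at most $\lceil rx_c\rceil\le1$ of the resulting committees. ∎

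*Proof of Corollary 3.7.* Each voter counted in (2) contributes more than $1/(r\ell)$ to $\operatorname{sav}(c)\le aq/r$. This proves (2).

Let $x$ have all entries $1/r$. We may assume that each voter in $S$ approves a member of $T$, since otherwise the claim is trivial. Remove from $S$ the voters counted in Theorem 3.1(2) for $W$ and some $c\in T$. The remaining set $S'$ has at least $a|T|q$ voters, and
$$\sum_{i\in S'}\frac{u_i(T)}{u_i(x)}\le r\sum_{c\in T}\operatorname{sav}(c)\le a|T|q\le|S'| .$$
So some $i\in S'$ has $u_i(T)\le u_i(x)$. Since she was not removed, either $u_i(x)<\alpha=O(\log\log r)$ or $u_i(x)\le u_i(W)/(1-\varepsilon)\le(1+2\varepsilon)u_i(W)$. ∎

*Proof of Theorem 3.8.* Let $H$ be the set of candidates $c$ for which, for some integer $\ell\ge1$, at least $2\ell q$ supporters have $|A_i|\le\ell$. In a committee without $c$, these supporters have utility below $\ell$. So every EJR+ committee contains $H$. Each $c\in H$ has $\operatorname{sav}(c)\ge2q$, and these scores sum to at most $n$, so $|H|\le k/2$.

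Let $x$ equal $1$ on $H$ and $(k-|H|)/(m-|H|)$ elsewhere. Since $2k\le m\le3k$, the latter value lies in $[1/5,1/2]$. Thus $u_i(x)\ge|A_i|/5$ for all voters, and $x$ has dilution $16$.

For $c\notin H$, the supporters with $u_i(x)<\ell$ have $|A_i|\le5\ell$, so there are fewer than $10\ell q$ of them. Hence $x$ satisfies $(10,0)$-EJR+.

Apply Theorem 3.1 with $r=2$ and $\varepsilon=1/2$. Here $\alpha$ is an absolute constant, and both committees satisfy $(a^*,0)$-EJR+ with $a^*=20+10(\alpha+1)$. A candidate outside $H$ lies in at most $\lceil2x_c\rceil=1$ of them. ∎
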